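# Learning Theory of Kaczmarz Methods with Nonexpansive Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to exploit sparsity in a Kaczmarz or stochastic gradient method is to follow each step by a nonexpansive denoiser, such as a proximal map, a convex projection, or a 1-Lipschitz network. We determine how many Gaussian measurements the best such method with bounded iterates needs to recover an $s$-sparse vector in $\mathbb{R}^d$ stably, when each step reads $b$ new measurements. The answer is $\sqrt{sd}\,e^{-b/(4s)}+b$, up to logarithmic factors and an arbitrarily small relative error in the exponent. Hence the compressed sensing rate is missed by a polynomial factor until a single block reaches the Donoho–Tanner threshold $2s\log(d/s)$. The lower bound allows the denoisers to change at every step and to depend on the horizon, and for $b\ge\sqrt{d/s}\log^2 d$ it holds for exact data. Soft-thresholding attains it. In contrast, the randomized sparse Kaczmarz method needs only $O(s\log d)$ measurements, even with single rows. The proof shows that noise and bounded iterates leave a nonexpansive iteration sensitive to few directions, which must be chosen before the signal can be located.

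**Key words.** randomized sparse Kaczmarz algorithm, online proximal gradient descent, plug-and-play, compressed sensing, lower bounds

**AMS subject classifications.** 68Q32, 94A12, 65F10

## 1. Introduction

Large inverse problems are often solved by reading a few measurements at a time and discarding them after one update. When the unknown is sparse, one hopes that such an online method needs as few measurements as compressed sensing. We show that this depends on where the prior enters the iteration, and we compute the cost of the most common choice.

At step $t$ we observe a new block of $b$ measurements

$$y_t=A_tw^*+\sigma_t\varepsilon_t, \tag{1.1}$$

where $A_t\in\mathbb{R}^{b\times d}$ and $\varepsilon_t\in\mathbb{R}^b$ have independent standard Gaussian entries. The noise level $\sigma_t\in[0,1]$ may depend on $w^*$ and on earlier blocks. Exact data correspond to $\sigma_t\equiv0$. After $T$ steps, $N=bT$ measurements have been used. Write

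$$G_t(w)=b^{-1}A_t^\top(y_t-A_tw),$$

and let $S_\lambda$ be componentwise soft-thresholding at level $\lambda$.

The randomized sparse Kaczmarz method (RSK) [16, 17, 20] keeps an unthresholded vector $v_t$. Starting from $v_1=w_1=0$, it sets

$$v_{t+1}=v_t+\eta_tG_t(w_t),\qquad w_{t+1}=S_\lambda(v_{t+1}). \tag{1.2}$$

Online proximal gradient descent (OPGD) [8] thresholds the state itself:

$$w_{t+1}=S_{\eta_t\lambda_t}\big(w_t+\eta_tG_t(w_t)\big). \tag{1.3}$$

Lei and Zhou [16] point out this difference in their Remark 2 and find the RSK more accurate in a tomography experiment. Their error bound grows with $d$, and in Remark 3 they ask whether the sparsity can take its place. We study the corresponding question for the number of measurements. We also ask whether a better denoiser in (1.3) could close the gap between the two methods.

**Definition 1.** *A denoised Kaczmarz method starts from $w_1=0$ and iterates*

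$$w_{t+1}=P_t\big(w_t+\eta_tG_t(w_t)\big), \tag{1.4}$$

*where the step sizes $\eta_t$ and the maps $P_t:\mathbb{R}^d\to\mathbb{R}^d$ are fixed in advance and $\|P_t(u)-P_t(u')\|\le\|u-u'\|$ in the Euclidean norm. Given a sparsity level $s$, the method is $K$-admissible if $\|P_t(u)\|\le K$ for all $u$ and $0\le\eta_t\le\min\{1,2b/s\}$.*

Iteration (1.4) includes proximal stochastic gradient descent with any convex regularizers, projected block Kaczmarz steps of gradient type, and online plug-and-play methods with averaged denoisers [23]. The maps need not be separable or efficiently computable, and they may depend on $s$, $d$, $b$, and $T$.

The two admissibility conditions are mild. Our signals have norm at most 1, and composing $P_t$ with the projection onto the ball of radius $K$ changes nothing until an iterate leaves that ball. Steps larger than $2b/s$ increase the mean square error even when $P_t$ projects onto the true support. For comparison, the classical Kaczmarz step for $b=1$ is about $1/d$.

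Online methods that use dual variables or non-Euclidean geometry achieve a logarithmic dependence on $d$ [1, 14, 22]. Euclidean methods do so when each thresholding or projection follows a block that is itself large enough for compressed sensing [15, 19]. For small blocks, general analyses of proximal stochastic gradient descent, including the exact worst-case bounds of [6], involve the total gradient variance, which here is of order $d/b$. It is also known that OPGD can fail to identify the support [10, 24], and a heuristic steady-state analysis of (1.2), with comparisons to other sparse filters, appears in [12]. These results do not determine how many measurements (1.4) needs. Memory lower bounds [21] do not apply, since the state has $d$ real coordinates.

We prove a lower bound for all admissible methods and show that (1.3) essentially attains it. Our main new tool is Lemma 7: after a few noisy steps, the expectations of all Lipschitz functions of the state are sensitive to one common set of few directions. Its proof combines a Bismut-type formula [9], privacy amplification by iteration [11], and a comparison of Fisher and mutual information in the spirit of [2]. We then switch the signal off one step at a time. This hybrid argument follows an idea used by Cheu and Ullman [5] to prove square-root lower bounds for pan-private algorithms.

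## 2. Main results

Our first main result, proved in section 5, says that below the measurement bound the iterates do not even become correlated with the signal.

**Theorem 1.** *For every $\epsilon\in(0,1)$ and $K\ge1$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $\log^4d\le s\le cd$. Consider a $K$-admissible method with*

$$N\le c\sqrt{sd}\,\exp\Big(-\frac{(1+\epsilon)b}{4s}\Big). \tag{2.1}$$

(a) *There are an $s$-sparse unit vector $w^*$ and noise levels $\sigma_t\le\epsilon$ such that*

$$\Pr\big(\langle w_t,w^*\rangle\le\epsilon\ \text{ for all }t\le T+1\big)\ge1-\epsilon. \tag{2.2}$$

(b) *If also $T\le cs/\log^2d$, then there is an $s$-sparse unit vector for which (2.2) holds with exact data. The same is true for any constant noise level in $[0,1]$.*

On the event in (2.2), every iterate has error at least $1-\epsilon$. The extra condition in (b) follows from (2.1) whenever $b\ge\sqrt{d/s}\log^2d$.

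Our second main result, proved in section 4, is a matching upper bound.

**Theorem 2.** *Let $\epsilon\in(0,1)$, $\delta=\epsilon/20$, $d\ge d_0(\epsilon)$, $\log^4d\le s\le d$, $b\le d$, and $T\le d^2$. Put*

$$N_0=\Big(b+s+\sqrt{sd}\,e^{-(1-\epsilon)b/(4s)}\Big)\log^2d,\qquad \eta=\frac b{N_0},\qquad\rho_t=(1-\delta\eta)^{t-1}.$$

*Run (1.3) from $w_1=0$ with $\eta_t=\eta$ and $\lambda_t=(1-\delta)\rho_t/\sqrt s$. If $w^*$ is $s$-sparse, $\|w^*\|\le1$, and $\sigma_t\le\delta\rho_t$, then with probability at least $1-1/d$,*

$$\|w_{t+1}-w^*\|\le2\exp(-\delta bt/N_0)\qquad\text{for all }t\le T. \tag{2.3}$$

These iterates stay in the ball of radius 3, so (2.3) is also achieved by a 3-admissible method.

To compare the two theorems, let $s=\lfloor d^\alpha\rfloor$ with $0<\alpha<1$, and let $b/(2s\log(d/s))\to\beta\in[0,\infty)$. Ask for error at most $1/2$ with probability at least $1/2$, for every $s$-sparse unit vector and all noise levels $\sigma_t\le\sigma$. The least number of measurements with which a 3-admissible method achieves this is

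$$N=s\,(d/s)^{(1-\beta)_+/2+o(1)}, \tag{2.4}$$

as $d\to\infty$ and then $\sigma\downarrow0$. If $\alpha>1/3$ and $\beta>0$, the same formula holds for exact data.

For single rows the cost is $\sqrt{sd}$, up to logarithms. The polynomial loss disappears exactly at $\beta=1$, where basis pursuit begins to recover the signal from one block [7].

The exponent has a simple heuristic explanation for (1.3). The threshold must stay below the signal increment $\eta/\sqrt s$, while the noise in each coordinate has size $\eta/\sqrt b$. About $de^{-b/(2s)}$ spurious coordinates therefore survive, each of size about $\eta\sqrt s/b$. Keeping their total energy bounded forces $b/\eta\gtrsim\sqrt{sd}\,e^{-b/(4s)}$, and about $1/\eta$ steps are needed. Theorem 1 says that no nonexpansive denoiser does substantially better.

The RSK avoids this cost because its accumulated noise stays in $v_t$ and does not enter the residual. Bounds of the following kind are known for related dual methods [22]. We prove one in section 4 so that the comparison takes place in a single model.

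**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1)$ and $4/\epsilon\le T\le d^2$. Run (1.2) with $\lambda=s^{-1/2}$ and $\eta_t=4/(\epsilon T)$. If $w^*$ is $s$-sparse, $\|w^*\|\le1$, and $N\ge C\epsilon^{-4}s\log d$, then $\|w_{T+1}-w^*\|\le\epsilon$ with probability at least $1-1/d$.*

For $b=1$ and $s=\lceil\log^4d\rceil$, the RSK thus needs $O(\log^5d)$ measurements, whereas every admissible method needs more than $\sqrt d$.

The barrier is not specific to sparse vectors. The following result is proved in section 6.

**Theorem 4.** *Identify $\mathbb{R}^d$ with the $p\times p$ matrices, let $1\le\kappa\le p$, and put $s=\kappa p$. Theorem 1 holds with "of rank $\kappa$" in place of "$s$-sparse" if (2.1) is replaced by $b\le c\kappa p$ and $N\le c\,\kappa^{1/2}p^{3/2}$.*

By comparison, nuclear norm minimization needs $O(\kappa p)$ measurements [4].

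## 3. Error decomposition and technical tools

In the proofs of Theorems 1, 2, and 4, constants may depend on $\epsilon$ and $K$, and $d$ is sufficiently large. The standard concentration inequalities that we use can be found in [3].

### 3.1. Decomposition of the gradient

Put $e_t=w^*-w_t$, and call $r_t=(\|e_t\|^2+\sigma_t^2)^{1/2}$ the residual level.

**Lemma 5.** *On an enlarged probability space,*

$$G_t(w_t)=e_t+\frac{r_t\chi_t}{b}\,g_t+\zeta_te_t,\qquad \zeta_t=\frac{\chi_t^2-b-\chi_tg_t^0}{b}. \tag{3.1}$$

*Conditionally on $w^*$ and the past, $\chi_t^2$ is chi-square with $b$ degrees of freedom, $g_t\sim N(0,I_d)$, $g_t^0\sim N(0,1)$, and $\chi_t$ is independent of $(g_t,g_t^0)$.*

*Proof.* Let $\tilde A=[A_t,\varepsilon_t]$ and $u=(e_t,\sigma_t)/r_t$. If $r_t=0$, take any fixed unit vector $u$. The residual is $r_t\tilde Au$. Put $\chi_t=\|\tilde Au\|$.

The matrix $\tilde A(I-uu^\top)$ is independent of $\tilde Au$. Hence $g^\perp=(I-uu^\top)\tilde A^\top\tilde Au/\chi_t$ is standard Gaussian on $u^\perp$ and independent of $\chi_t$. Take a new independent $g_t^0\sim N(0,1)$ and set $\tilde g=g^\perp+g_t^0u$. Then

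$$\tilde A^\top\tilde Au=(\chi_t^2-\chi_tg_t^0)u+\chi_t\tilde g.$$

Multiply by $r_t/b$ and keep the first $d$ coordinates. ∎

For a sequence of numbers $a=(a_t)$, define $z_1^a=0$ and

$$z_{t+1}^a=P_t\Big((1-\eta_t)z_t^a+\eta_t\Big(w^*+\frac{a_t\chi_t}bg_t\Big)\Big). \tag{3.2}$$

Substituting the actual levels $r=(r_t)$ for $a$ gives a good approximation of (1.4).

**Lemma 6.** *Fix $\delta>0$. For a $K$-admissible method with $\|w^*\|=1$, $s\ge\log^4d$, and $T\le d$, we have $\max_{t\le T+1}\|w_t-z_t^r\|\le\delta$ with probability at least $1-1/d$.*

*Proof.* The difference $D_t=w_t-z_t^r$ satisfies $\|D_{t+1}\|\le\|(1-\eta_t)D_t+\eta_t\zeta_te_t\|$. For random vectors with $\mathbb{E}[Y|X]=0$ and $p\ge2$, one has [13]

$$\|X+Y\|_{L^p}^2\le\|X\|_{L^p}^2+(p-1)\|Y\|_{L^p}^2.$$

Here $\zeta_t$ is conditionally centered, $\|\zeta_t\|_{L^p}\le Cp/\sqrt b$, $\|e_t\|\le K+1$, and $\eta_t/b\le2/s$. Therefore

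$$\|D_{t+1}\|_{L^p}^2\le(1-\eta_t)\|D_t\|_{L^p}^2+C\eta_tp^3/s,$$

so $\|D_t\|_{L^p}^2\le Cp^3/s$. For $p=\log d$, Markov's inequality gives $\Pr(\|D_t\|>\delta)\le d^{-3}$. A union bound finishes the proof. ∎

### 3.2. Two estimates on sensitive directions

Both estimates are proved in section 5. The essential point of the first is that $H$ does not depend on $V$.

**Lemma 7.** *Let $F_1,\dots,F_{2M}$ be nonexpansive $C^1$ maps of $\mathbb{R}^d$, with $\|F_M(x)\|\le K$ for all $x$. Let $h_1,\dots,h_{2M}$ be independent standard Gaussian vectors, let $\gamma>0$, and set*

$$x_0=u,\qquad x_i=F_i(x_{i-1}+\gamma h_i).$$

*For each $u$ there is a matrix $H$ with $0\preceq H\preceq I$ and $\operatorname{tr}H\le K^2/(M\gamma^2)$ such that*

$$\big|\langle\nabla_u\mathbb{E}V(x_{2M}),v\rangle\big|\le\sqrt{2v^\top Hv} \tag{3.3}$$

*for all $v\in\mathbb{R}^d$ and all 1-Lipschitz $C^1$ functions $V$.*

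The second estimate concerns how well such a matrix can be aligned with an unknown signal. For a random unit vector $\Theta$ and an independent $g\sim N(0,I_d)$, define

$$\psi(m,k)=\sup\mathbb{E}\sqrt{\Theta^\top H\Theta}.$$

The supremum runs over $m'\le m$ and random matrices $0\preceq H\preceq I$ with $\operatorname{tr}H\le k$. The matrix $H$ may depend on $Y=\sqrt{m'}\,\Theta+g$ and on variables independent of $(\Theta,g)$.

This definition also covers several observations $\sqrt{m_i}\,\Theta+g_i$ with independent noises and $\sum m_i\le m$. An orthogonal change of variables turns them into one such observation and pure noise. We call $m_i$ the strength of the $i$th observation.

For sparse recovery we use the following prior. Fix $s$ disjoint groups of $B=\lfloor d/s\rfloor$ coordinates. In each group, independently, choose one coordinate uniformly and give it the value $\pm s^{-1/2}$ with a uniform sign. All other coordinates of $\Theta$ are zero.

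**Lemma 8.** *Let $d\ge3s$, $R\ge0$, and $\Lambda=\exp\big(m/(2s)+R\sqrt{m/s}\big)$. For this prior,*

$$\psi(m,k)\le e^{-R^2/4}+\Big(60\Lambda s/d+\sqrt{60\Lambda k/d}\Big)^{1/2}. \tag{3.4}$$

## 4. Sufficiency of the measurement bounds

Let $\xi_t=G_t(w_t)-e_t$. Given the past, each coordinate of $\xi_t$ is an average of $b$ independent centered products of two Gaussian variables with variances $1$ and $r_t^2$. Its conditional moment generating function is at most $\exp(2\theta^2r_t^2/b)$ for $|\theta|r_t\le b/4$.

For deterministic $\rho_t>0$, put $\tilde\xi_t=\rho_t^{-1}\xi_t\mathbf 1\{r_t\le2\rho_t\}$. By the martingale Bernstein inequality, for a fixed coordinate $i$ and fixed weights $c_t$,

$$\Big|\sum_tc_t\tilde\xi_t(i)\Big|\le C\Big(\frac{\log d}b\sum_tc_t^2\Big)^{1/2}+C\,\frac{\log d}b\max_t|c_t| \tag{4.1}$$

with probability at least $1-2d^{-10}$, where $C$ is absolute.

*Proof of Theorem 2.* Let $I$ be the support of $w^*$. Define $\nu_1=0$ and $\nu_{t+1}=(1-\eta)\nu_t+\eta\rho_t\tilde\xi_t$. Then $\nu_{t+1}/\rho_{t+1}$ is a combination of the $\tilde\xi_j$ with nonnegative weights, each at most $2\eta$, whose sum is at most 2.

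With probability at least $1-1/d$, the following hold for all coordinates, times, and time intervals $J$. First, by (4.1) and $N_0\ge s\log^2d$,

$$|\nu_t(i)|\le\frac{\delta\rho_t}{\sqrt s},\qquad \Big|\sum_{j\in J}\tilde\xi_j(i)\Big|\le\frac{|J|}{4\sqrt s}+\frac{C\sqrt s\log d}b. \tag{4.2}$$

Second, if $b>s$, then $\chi_t\le(1+\delta)\sqrt b$ and $|\zeta_t|\le1$. In this case a binomial tail bound also gives

$$\#\big\{i:g_t(i)^2\ge(1-\epsilon)b/s\big\}\le C\big(de^{-(1-\epsilon)b/(2s)}+\log d\big). \tag{4.3}$$

On this event we prove $\|e_t\|\le(1+2\delta)\rho_t$ by induction, which implies (2.3). Suppose it holds up to time $t$. Then $r_j\le(1+3\delta)\rho_j$ and $\xi_j=\rho_j\tilde\xi_j$ for $j\le t$.

We first consider the support. Thresholding at step $j$ moves the coordinates in $I$ by at most $\eta(1-\delta)\rho_j$ in norm. Since $(1-\eta)\rho_j+\eta(1-\delta)\rho_j=\rho_{j+1}$, the restriction of $w_{t+1}-w^*-\nu_{t+1}$ to $I$ has norm at most $\rho_{t+1}$. Hence $\|e_{t+1}(I)\|\le(1+\delta)\rho_{t+1}$.

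Now let $i\notin I$ and $w_{t+1}(i)>0$; the negative case is symmetric. Let $j\le t$ be the last time with $w_j(i)\le0$. For $j\le l\le t$,

$$w_{l+1}(i)=(1-\eta)w_l(i)+\eta(\xi_l(i)-\lambda_l).$$

In particular, $\xi_j(i)>\lambda_j$. Dividing by $\rho_{l+1}$, summing, and using (4.2), we obtain

$$0<\frac{w_{t+1}(i)}{\rho_{t+1}}\le2\eta\Big(\frac{C\sqrt s\log d}b-\frac{t-j+1}{4\sqrt s}\Big).$$

Consequently,

$$|w_{t+1}(i)|\le\frac{C\rho_{t+1}\sqrt s\log d}{N_0},\qquad t-j+1\le\frac{Cs\log d}b. \tag{4.4}$$

If $b\le s$, the first bound gives $\|w_{t+1}(I^c)\|\le C\rho_{t+1}/\log d$.

If $b>s$, we count the nonzero coordinates. The first bound in (4.4), applied at time $j$, gives $|\zeta_jw_j(i)|\le\delta\rho_j/\sqrt s$. By (3.1) and $|\xi_j(i)|>\lambda_j$,

$$|g_j(i)|\ge\frac{1-2\delta}{(1+3\delta)(1+\delta)}\sqrt{b/s}\ge\sqrt{(1-\epsilon)b/s}.$$

By (4.4), only $C\log d$ values of $j$ are possible. Thus (4.3) yields

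$$\|w_{t+1}(I^c)\|^2\le C\rho_{t+1}^2\,\frac{s\log^3d\,\big(de^{-(1-\epsilon)b/(2s)}+\log d\big)}{N_0^2}\le\frac{C\rho_{t+1}^2}{\log d}.$$

In both cases $\|w_{t+1}(I^c)\|\le\delta\rho_{t+1}$, which closes the induction. ∎

*Proof of Theorem 3.* Take $\rho_t\equiv1$, $\eta=4/(\epsilon T)$, and $\nu_t=\eta\sum_{j<t}\tilde\xi_j$. By (4.1), with probability at least $1-1/d$ we have $\|\nu_t\|_\infty\le\mu:=\epsilon/(4\sqrt s)$ for all $t$.

Fix $i$ and write $a=w^*(i)$. While $r_t\le2$, the number $x_t=v_t(i)-\nu_t(i)$ satisfies

$$x_{t+1}=f_t(x_t),\qquad f_t(x)=x+\eta\big(a-S_\lambda(x+\nu_t(i))\big).$$

If $a=0$, then $x_t=w_t(i)=0$, because $\mu\le\lambda$.

In general, for $\theta\ge0$ consider the interval $J_\theta=\{x:|S_\lambda(x)-a|\le\mu+\theta\}$. The map $f_t$ is nondecreasing. It moves every point at or beyond an endpoint of $J_\theta$ inward by at least $\eta\theta$. So $J_\theta$ is invariant, and the distance to it decreases by at least $\eta\theta$ per step until it vanishes.

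For $\theta=|a|$ we have $x_1=0\in J_\theta$, so $|e_t(i)|\le|a|+2\mu$. Hence $\|e_t\|\le3/2$, and by induction $r_t\le2$ throughout. For $\theta=(|a|+\lambda)/(\eta T)$ we have $x_{T+1}\in J_\theta$. Therefore

$$\|e_{T+1}\|\le2\mu\sqrt s+\frac{1+\lambda\sqrt s}{\eta T}=\epsilon.\qquad∎$$

## 5. Necessity of the measurement bound

We first prove Lemmas 7 and 8. We use the variational inequality

$$\mathbb{E}_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb{E}_Qe^f \tag{5.1}$$

and the following special case of privacy amplification by iteration [11]. A proof is given in the appendix.

**Lemma 9.** *Let $\mu_x$ be the law after $M$ steps of a chain $x_i=F_i(x_{i-1}+\gamma h_i)$ started at $x$, with nonexpansive $F_i$ and independent standard Gaussian $h_i$. Then $\mathrm{KL}(\mu_x\|\mu_0)\le\|x\|^2/(2M\gamma^2)$.*

*Proof of Lemma 7.* Let $J_i=\partial x_{i-1}/\partial u$. This matrix depends only on $h_1,\dots,h_{i-1}$ and has operator norm at most 1. To first order, moving $u$ in direction $v$ has the same effect on $x_{2M}$ as moving $h_i$ in direction $J_iv/\gamma$. Gaussian integration by parts in $h_i$, averaged over $i\le M$, gives

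$$\langle\nabla_u\mathbb{E}V(x_{2M}),v\rangle=\frac{\mathbb{E}[V(x_{2M})\langle W,v\rangle]}{\gamma\sqrt M},\qquad W=\frac1{\sqrt M}\sum_{i=1}^MJ_i^\top h_i. \tag{5.2}$$

Successive conditioning shows that $\mathbb{E}W=0$, $\mathbb{E}WW^\top\preceq I$, and $\mathbb{E}e^{\langle W,v\rangle}\le e^{\|v\|^2/2}$.

Put $\bar W(x)=\mathbb{E}[W|x_{2M}=x]$ and $H=\mathbb{E}[\bar W(x_{2M})\bar W(x_{2M})^\top]$. Then $0\preceq H\preceq I$. The function $V(x_{2M})$ is $\gamma$-Lipschitz in each $h_i$, so the Gaussian Poincaré inequality bounds its variance by $2M\gamma^2$. In (5.2), replace $W$ by $\bar W(x_{2M})$, center $V$, and apply the Cauchy–Schwarz inequality. This proves (3.3).

To bound the trace, let $\mu_x$ be the law of $x_{2M}$ when the second half of the chain starts at $x_M=x$. Let $P$ be the law of $(W,x_{2M})$, and let $Q$ be the product of the law of $W$ with $\mu_0$. The function $f(w,x)=\langle w,\bar W(x)\rangle-\frac12\|\bar W(x)\|^2$ satisfies $\mathbb{E}_Qe^f\le1$. Since $W$ depends only on $h_1,\dots,h_M$, inequality (5.1), convexity of relative entropy, and Lemma 9 give

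$$\tfrac12\operatorname{tr}H=\mathbb{E}_Pf\le\mathrm{KL}(P\|Q)\le\mathbb{E}\,\mathrm{KL}(\mu_{x_M}\|\mu_0)\le\frac{K^2}{2M\gamma^2}.\qquad∎$$

*Proof of Lemma 8.* The right side of (3.4) increases with $m$, so we may take $m'=m$. We may also condition on the auxiliary variables. Write $L=m/s$.

Call a group *quiet* if its chosen coordinate $i$ and sign $\varsigma$ satisfy $\varsigma Y(i)\le\sqrt L+R$. Let $\Theta'$ be the restriction of $\Theta$ to the quiet groups. Then $\mathbb{E}\|\Theta-\Theta'\|^2\le e^{-R^2/2}$, which accounts for the first term of (3.4).

Let $\ell(y)=\frac12\sum_{\varsigma=\pm1}e^{\varsigma\sqrt Ly-L/2}$. Let $\ell'(y)$ be the same expression with only the terms satisfying $\varsigma y\le\sqrt L+R$. Then $\ell'\le\Lambda$. Given $Y$, the probability that $i$ is chosen and its group is quiet equals

$$\pi_i=\ell'(Y(i))\Big/\sum_j\ell(Y(j)),$$

where $j$ runs over the group of $i$.

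Consider one group, with chosen coordinate $i^*$. Over this group,

$$\mathbb{E}\sum_i\pi_i^2\le\mathbb{E}\pi_{i^*}\le\mathbb{E}\min\{1,\Lambda/U\},\qquad U=\sum_{j\ne i^*}\ell'(Y(j)).$$

The $B-1$ terms of $U$ are independent, with mean in $[1/2,1]$ and variance at most $\Lambda$. Chebyshev's inequality gives $\Pr(U<(B-1)/4)\le16\Lambda/(B-1)$. So the expectation above is at most $20\Lambda/(B-1)\le60\Lambda s/d$. The sum $\Pi=\sum_i\pi_i^2$ over all groups therefore satisfies $\mathbb{E}\Pi\le60\Lambda s^2/d$.

The groups are independent given $Y$. Hence the conditional covariance of $\Theta'$ is at most $\operatorname{diag}(\pi_i)/s$, and its conditional mean has squared norm at most $\Pi/s$. Since $\sum_iH_{ii}^2\le k$,

$$\mathbb{E}[\Theta'^\top H\Theta'|Y]\le\frac\Pi s+\frac1s\sum_iH_{ii}\pi_i\le\frac{\Pi+\sqrt{k\Pi}}s.$$

Jensen's inequality and the triangle inequality now give (3.4). ∎

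From now on, let $w^*=\Theta$ be random, let $T\le d$, and set $\delta=\epsilon^2/(100K)$. By Lemma 5, $\Theta$, $\chi=(\chi_t)$, and $(g_t)$ are independent. Define

$$\omega_{t,n}=\eta_t\prod_{j=t+1}^n(1-\eta_j),\qquad q=\begin{cases}1-\delta,&b\ge\sqrt s,\\ \delta^2/3,&b<\sqrt s.\end{cases}$$

Note that $\sum_{t\le n}\omega_{t,n}\le1$. Call $\chi$ *regular* if, for all $n\le T$,

$$\chi_n^2\le11b\log d,\qquad\sum_{t\le n}\omega_{t,n}\mathbf 1\{\chi_t^2<qb\}\le2\delta. \tag{5.3}$$

This has probability $1-o(1)$. The first condition is a chi-square tail bound. For the second, use $\Pr(\chi_t^2<qb)\le(qe^{1-q})^{b/2}$.

- If $b\ge\sqrt s$, this probability is at most $e^{-\delta^2\sqrt s/4}$, and a union bound applies.
- If $b<\sqrt s$, it is at most $\delta$, and $\omega_{t,n}\le2/\sqrt s$. Hoeffding's inequality bounds the probability of failure by $Te^{-\delta^2\sqrt s}$.

The next proposition treats prescribed residual levels. It holds for any random unit vector $\Theta$.

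**Proposition 10.** *Fix a regular $\chi$, numbers $a_t\ge1-10\delta$, and an integer $M\ge1$. Put*

$$m=\frac{(2M-1)b}{(1-\delta)(1-10\delta)^2q},\qquad k=1+\frac{K^2N^2}{\delta^3(1-10\delta)^2qMb}.$$

*Then $\mathbb{E}[\langle z_{n+1}^a,\Theta\rangle|\chi]\le3\delta+(K+\sqrt2)\,\psi(m,k)$ for every $n\le T$.*

*Proof.* All expectations are conditional on $\chi$. Write $\omega_t=\omega_{t,n}$, $\tau_t=a_t\chi_t/b$, and $p_t=\prod_{j=t+1}^n(1-\eta_j)$. Define $Q_t(x)=p_tP_t(x/p_t)$, with $Q_t=0$ if $p_t=0$. These maps are nonexpansive and bounded by $K$.

For $\alpha\in[0,1]^n$, set $Z_1=0$ and

$$Z_{t+1}=Q_t\big(Z_t+\omega_t(\alpha_t\Theta+\tau_tg_t)\big),\qquad\Gamma(\alpha)=\mathbb{E}\langle Z_{n+1},\Theta\rangle. \tag{5.4}$$

For $\alpha=\mathbf 1$ we have $Z_{t+1}=p_tz_{t+1}^a$, so we must bound $\Gamma(\mathbf 1)$. Mollifying the $Q_t$ preserves their two properties and changes $\Gamma$ by an arbitrarily small amount. We may therefore assume that they are $C^1$.

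*Step 1: discarding light steps.* Call $t$ *heavy* if $\omega_t\ge\delta/T$ and $\chi_t^2\ge qb$. At heavy times, $\tau_t^2\ge\tau_0^2:=(1-10\delta)^2q/b$. List the heavy times as $t_1<\dots<t_J$, and let $\alpha^j$ be the indicator of $\{t_j,\dots,t_J\}$. By (5.3), the other times have total weight at most $3\delta$. Nonexpansiveness gives

$$\Gamma(\mathbf 1)\le\Gamma(\alpha^1)+3\delta.$$

*Step 2: the last heavy steps.* Let $j_0=\max\{1,J-2M+2\}$. Under $\alpha^{j_0}$, the inputs in (5.4) consist of pure noise and at most $2M-1$ observations of $\Theta$, each of strength at most $\tau_0^{-2}$. Taking $H=Z_{n+1}Z_{n+1}^\top/K^2$ gives

$$\Gamma(\alpha^{j_0})\le K\psi(m,k).$$

*Step 3: switching off one heavy step.* Fix $j<j_0$. Interpolate between $\alpha^{j+1}$ and $\alpha^j$ by letting $\alpha_{t_j}=\theta\in[0,1]$. Put $\gamma^2=\delta^3\tau_0^2/T^2$, so that $\gamma^2\le\delta\omega_t^2\tau_t^2$ at every heavy time. At the times $t=t_{j+i-1}$, $1\le i\le2M$, split the noise into independent Gaussian parts:

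$$\omega_t\tau_tg_t=\gamma h_i+(\omega_t^2\tau_t^2-\gamma^2)^{1/2}g_t'.$$

Let $U_t$ be the input $\omega_t(\alpha_t\Theta+\tau_tg_t)$, with $\gamma h_i$ removed at these times. Let $\mathcal Y=(U_t)_{t<t_{j+2M-1}}$. The signal is switched off before $t_j$ and at all light times. So $\mathcal Y$ contains only $2M-1$ observations of $\Theta$, of total strength at most $m$.

Given $\mathcal Y$, the vectors

$$x_0=Z_{t_j}+U_{t_j},\qquad x_i=Z_{t_{j+i}}\quad(1\le i<2M),\qquad x_{2M}=x_{2M-1}+\gamma h_{2M}$$

form a chain as in Lemma 7. Its maps are compositions of translations and maps $Q_t$. They depend only on the inputs $U_t$ with $t_j<t<t_{j+2M-1}$, and $F_M$ is bounded by $K$. The lemma provides a matrix $H$ that is a function of $\mathcal Y$ and has trace at most $K^2/(M\gamma^2)\le k$.

Given $\Theta$, the remaining inputs are independent of $\mathcal Y$ and of the $h_i$. Averaging $\langle Z_{n+1},\Theta\rangle$ over them gives $V_\Theta(x_{2M})$ for a 1-Lipschitz $C^1$ function $V_\Theta$. The parameter $\theta$ enters only through $x_0$, and $\partial x_0/\partial\theta=\omega_{t_j}\Theta$. Since the same $H$ works for every $V$, (3.3) gives

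$$\Big|\frac{\partial\Gamma}{\partial\theta}\Big|\le\sqrt2\,\omega_{t_j}\,\mathbb{E}\sqrt{\Theta^\top H\Theta}\le\sqrt2\,\omega_{t_j}\psi(m,k).$$

Integrate over $\theta$, sum over $j<j_0$, and add the bounds of Steps 1 and 2. ∎

The actual levels $r_t$ depend on the signal and could carry information about it. To finish the proof we control this dependence, by a union bound for part (b) and by the choice of noise for part (a).

*Proof of Theorem 1.* We use the prior of Lemma 8 and prove (2.2) with the probability taken also over $\Theta$. Averaging then gives a fixed $w^*$.

*The mean.* Take $M=\lceil s/b\rceil$ in Proposition 10. Then $k\le1+CN^2/s$. Choose $R$ with $e^{-R^2/4}=\delta/(4K)$.

If $b<s$, then $m\le Cs$ and $\Lambda\le C$. If $b\ge s$, then $M=1$, $q=1-\delta$, and $(1+\delta)m\le(1+\epsilon)b$. Since $R\sqrt{m/s}\le\delta m/(2s)+R^2/(2\delta)$, in both cases

$$\Lambda\le C\exp\big((1+\epsilon)b/(2s)\big).$$

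By (2.1), $\Lambda N^2/(sd)\le Cc^2$. Also $\Lambda s/d\le Cc$: use $s\le cd$ when $b<s$, and $s\le N$ when $b\ge s$. For small $c$, Lemma 8 therefore gives $\psi(m,k)\le\delta/(2K)$. For regular $\chi$ and fixed $a_t\in[1-10\delta,K+2]$, we conclude that

$$\mathbb{E}[\langle z_t^a,\Theta\rangle|\chi]\le5\delta\qquad(t\le T+1). \tag{5.5}$$

*Concentration.* Let $f$ be either $\langle z_t^a,\Theta\rangle$ or $\|z_t^a-\Theta\|$. For the same $\chi$ and $a$, we claim that

$$\Pr\big(|f-\mathbb{E}[f|\chi]|>\delta\,\big|\,\chi\big)\le\exp(-c_1s/\log d), \tag{5.6}$$

where $c_1>0$ depends only on $\epsilon$ and $K$.

As a function of $(g_j)$, $f$ has squared Lipschitz constant at most

$$\sum_j\omega_{j,t-1}^2a_j^2\chi_j^2/b^2\le C\log d/s,$$

by (5.3) and $\eta_j\le2b/s$. By Gaussian concentration, $f$ is within $\delta/5$ of $\bar f(\Theta)=\mathbb{E}[f|\chi,\Theta]$, except with probability $2e^{-s/(C\log d)}$.

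The function $\bar f$ is $(K+1)$-Lipschitz, and changing $j$ groups moves $\Theta$ by at most $2\sqrt{j/s}$. In a product of $s$ probability spaces, the points at Hamming distance at least $j$ from a set of measure at least $1/2$ have measure at most $2e^{-j^2/(2s)}$. Hence $\bar f$ is within $\delta/5$ of its median, except with probability $4e^{-s/C}$. Since $|f|\le K+1$, (5.6) follows.

*Part* (b). Take a grid of mesh $d^{-2}$ in $[1-10\delta,K+2]$. There are at most $e^{3T\log d}$ sequences $a$ with entries in this grid. If $T\le cs/\log^2d$ and $c$ is small, then (5.5), (5.6), and a union bound show that, with probability $1-o(1)$,

$$\langle z_t^a,\Theta\rangle\le6\delta$$

for all these sequences and all $t$.

With probability $1-o(1)$ we also have $\max_t\|g_t\|\le2\sqrt d$. Then rounding $a$ to the grid changes $z_t^a$ by less than $\delta$. So $\langle z_t^a,\Theta\rangle\le7\delta$ simultaneously for all sequences with entries in $[1-10\delta,K+2]$.

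Intersect this event with that of Lemma 6 and argue by induction, starting from $\|e_1\|=1$. If $\|e_j\|\ge1-10\delta$ for $j\le t$, then $r_1,\dots,r_t$ lie in the above interval. Hence $\langle w_{t+1},\Theta\rangle\le8\delta$, and so $\|e_{t+1}\|\ge1-8\delta$. Since $8\delta\le\epsilon$, this proves (2.2).

*Part* (a). Define recursively

$$\mu_t=\mathbb{E}\big[\|z_t^a-\Theta\|\,\big|\,\chi\big],\qquad a_t=\max\{1,\mu_t+2\delta\}.$$

Thus $a_t\in[1,K+2]$ is a function of $\chi_1,\dots,\chi_{t-1}$. Choose

$$\sigma_t^2=\min\big\{\epsilon^2,(a_t^2-\|e_t\|^2)_+\big\},$$

which depends only on the signal and the past.

Given $\chi$, the sequence $a$ is fixed, so (5.5) and (5.6) apply. With probability $1-o(1)$, the conclusion of Lemma 6 holds and, for all $t$,

$$\mu_t\ge1-5\delta,\qquad\big|\|z_t^a-\Theta\|-\mu_t\big|\le\delta,\qquad\langle z_t^a,\Theta\rangle\le6\delta.$$

On this event, suppose that $r_j=a_j$ for $j<t$. Then $z_t^r=z_t^a$, so $|\|e_t\|-\mu_t|\le2\delta$ and $0\le a_t-\|e_t\|\le7\delta$. It follows that

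$$0\le a_t^2-\|e_t\|^2\le7\delta(2K+4)\le\epsilon^2,$$

and therefore $r_t=a_t$. By induction $z^r=z^a$, and $\langle w_t,\Theta\rangle\le7\delta\le\epsilon$ for all $t\le T+1$. ∎

## 6. Low-rank matrices

The proof of Theorem 1 uses the prior only to bound $\psi$ and to show that $\bar f(\Theta)$ concentrates. For Theorem 4 it is enough to supply these two facts.

*Proof of Theorem 4.* Let $\Theta=\kappa^{-1/2}UV^\top$, where $U$ and $V$ consist of the first $\kappa$ columns of independent Haar matrices in $SO(p)$. As a vector in $\mathbb{R}^d$, $\Theta$ has norm 1 and second moment matrix $I/d$.

Every 1-Lipschitz function on $SO(p)\times SO(p)$ is sub-Gaussian about its mean with variance proxy $C/p$ [18, Chapter 5]. The map to $\Theta$ is $\sqrt{2/\kappa}$-Lipschitz. So 1-Lipschitz functions of $\Theta$ have variance proxy $C/s$, which gives the concentration needed for (5.6).

For a fixed $0\preceq H\preceq I$ with trace at most $k$, it follows that

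$$\mathbb{E}\exp\Big(\theta\big(\sqrt{\Theta^\top H\Theta}-\sqrt{k/d}\big)\Big)\le e^{C\theta^2/s}\qquad(\theta>0).$$

The mutual information between $\Theta$ and $Y$ is at most $m/2$. Apply (5.1) to the joint law of $(\Theta,Y)$ and the product of its marginals, and optimize over $\theta$. This gives

$$\psi(m,k)\le\sqrt{k/d}+C\sqrt{m/s}.$$

Take $M=\lceil c_2s/b\rceil$ in Proposition 10, with $c\le c_2$. Then $m\le Cc_2s$ and $k\le1+Cc^2d/c_2$. Choosing first $c_2$ and then $c$ small yields (5.5). The rest of the proof of Theorem 1 is unchanged. ∎

*Remark 1.* For blocks smaller than $\sqrt{d/s}\log^2d$, the full lower bound uses small noise whose variance depends on the past. For exact data in that range, Theorem 1(b) gives only the minimum of the bound (2.1) and $cbs/\log^2d$, and the exact complexity remains open. Our results do not cover denoisers tuned from past data, methods with additional state such as momentum, or repeated passes over the same rows.

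## Appendix: Proof of Lemma 9

Run the chain $(x_i)$ from $x$ with noises $h_i$. Run a second chain $(x_i')$ from $0$ with noises $h_i+u_i/\gamma$, where

$$u_i=\frac{x_{i-1}-x_{i-1}'}{M-i+1}.$$

By nonexpansiveness and induction, $\|x_i-x_i'\|\le(M-i)\|x\|/M$ and $\|u_i\|\le\|x\|/M$. In particular, $x_M'=x_M$.

Thus one and the same map sends the shifted noises to a vector with law $\mu_x$ and standard noises to a vector with law $\mu_0$. Each $u_i$ is determined by the earlier noises. The data processing inequality and the chain rule give

$$\mathrm{KL}(\mu_x\|\mu_0)\le\sum_{i=1}^M\frac{\mathbb{E}\|u_i\|^2}{2\gamma^2}\le\frac{\|x\|^2}{2M\gamma^2}.\qquad∎$$
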